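# A short proof of social learning with private and common values

Claude

*Autonomous unpublished manuscript*

**Summary.** Agents choose in sequence among finitely many actions, after seeing all earlier choices and a private signal about one of finitely many states. Payoffs are the sum of a common value and a private value. Goeree, Palfrey and Rogers (2006) showed that public beliefs converge to the true state if signals distinguish the states, common values satisfy a rank condition, and private values are i.i.d. across agents with sufficiently large support. We derive this theorem from two short lemmas and the convergence of conditional expectations. The proof needs no density for private values, and no boundedness or rank condition on signals. It also covers agent-specific distributions of private values under a divergence condition. An example shows that the theorem fails if such distributions are restricted only by their supports.

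**Keywords and Phrases:** Social learning, Value of information, Preference heterogeneity.

**JEL Classification Numbers:** D82, D83.

## 1 Introduction

We study a sequence of agents who learn about an unknown state from private signals and from one another's choices. When all agents have the same preferences, learning can end in an informational cascade (Banerjee, 1992; Bikhchandani et al., 1992). Goeree, Palfrey and Rogers (2006, Theorem 2), henceforth GPR, showed that private values can remove this obstacle. If signals are informative, common values satisfy a rank condition called admissibility, and private values are i.i.d. with support containing the unit cube, then public beliefs converge to the true state almost surely. This paper gives a simpler proof.

The argument rests on two observations. First, at any public belief, there is a vector of private values that makes an agent indifferent among *all* actions. Unless the belief is degenerate, this agent strictly gains from seeing her signal. Second, an agent's expected gain from her signal is at most the expected distance by which her action moves the public belief. Public beliefs converge, so the gain vanishes in the limit, and the limit must be degenerate.

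GPR's proof follows the signal through cutpoints, choice probabilities and transition probabilities. Its hardest step shows, by an induction over actions, that different cutpoints produce different choice probabilities. It then uses two theorems of Smith and Sørensen (2000) to show that limit beliefs are fixed points of the updating rule. None of these steps is needed here. We never compute a choice probability, and we use only Lévy's convergence theorem and Fatou's lemma.

Both observations have antecedents. The idea of proving learning by showing that private information loses its value is due to Arieli and Mueller-Frank (2015, 2021). Related results for agents with common preferences appear in Kartik et al. (2024, Theorem 1) and Chen (2026, Lemma 1). Arieli and Mueller-Frank also treat randomly drawn utilities; in their 2014 formulation, an agent can tell whether a predecessor's utility is close to her own. When preferences are entirely private, signals need not lose their value, as the confounded learning of Smith and Sørensen (2000) shows. GPR remark that additive separability excludes confounding, and our Lemma 2 turns this remark into an inequality. That information is valuable when it breaks a tie is a familiar principle, treated in general by De Lara and Gossner (2019, Proposition 2 and Theorem 5). Our contribution is to cancel the private values in Lemma 2 and to apply the tie-breaking principle at the one fully indifferent type. None of the results just cited is used in the proof.

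Learning with diverse preferences is also studied by Lobel and Sadler (2016), in networks. The survey by Bikhchandani et al. (2021, Section 10) illustrates GPR's theorem with two states, two actions and uniform private values. We know of no earlier proof of the full theorem other than GPR's.

One point of interpretation matters. GPR index the distribution of private values by the agent, but describe the values as i.i.d. in their Section 7, and their limit argument uses a single updating rule. Our Theorem 1 is their theorem in this i.i.d. form. If the distributions may vary arbitrarily across agents, subject only to the support condition, the statement is false (Proposition 1). Theorem 2 gives a condition on varying distributions under which it is true.

Section 2 sets out the model, and Section 3 records the basic facts about beliefs. Section 4 proves the two lemmas, and Section 5 deduces the theorem. Section 6 treats agent-specific distributions, and Section 7 concludes. The Appendix is needed only for Section 6.

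## 2 The model

Agents $t=1,2,\dots$ each choose an action $a^t\in\{1,\dots,A\}$. The state $\omega\in\{1,\dots,K\}$ is drawn from a common prior that gives every state positive probability. Agent $t$ observes the history $h^t=(a^1,\dots,a^{t-1})$.

### 2.1 Signals

Agent $t$ privately observes a signal $s^t\in\{1,\dots,S\}$. Given $\omega=k$, signals are independent across agents, and each equals $s$ with probability $q_{sk}$.

**Assumption 1.** *Signals are informative: for any $k\ne k'$ there is an $s$ with $q_{sk}\neq q_{sk'}$.*

### 2.2 Payoffs

Agent $t$ also privately observes a vector $v^t\in\mathbb R^A$ of private values, with distribution $F^t$. These vectors are independent across agents, and independent of the state and the signals. Action $a$ pays her $v^t_a+\Pi_{ak}$ in state $k$. For $x\in\mathbb R^K$ we write $\Pi_a x=\sum_k\Pi_{ak}x_k$ and $\|x\|=\sum_k|x_k|$.

**Assumption 2.** *The entries of $\Pi$ lie in $(0,1)$, and $\Pi$ is admissible: if $\sum_k x_k=0$ and $\Pi_a x$ is the same for all $a$, then $x=0$.*

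**Assumption 3.** *All $F^t$ equal one distribution $F$, whose support contains $[0,1]^A$.*

As usual, the support consists of the points all of whose neighborhoods have positive probability. Each agent maximizes her expected payoff given $(h^t,s^t,v^t)$. Ties may be broken by any rule, including independent randomization.

GPR assume in addition that private values have a density, that no signal reveals the state, and that the matrix $(q_{sk})$ has rank $S$. We do not need these assumptions.

## 3 Public and private beliefs

The *public belief* $P^t$ is defined by $P^t_k=\Pr(\omega=k\mid h^t)$. A belief is *degenerate* if it puts probability one on a single state. By the independence assumptions, $v^t$ is independent of $h^t$, and

$$\Pr(\omega=k,\ s^t=s\mid h^t,v^t)=P^t_k\,q_{sk}. \tag{3.1}$$

Lévy's upward theorem (Williams, 1991, Theorem 14.2) states that if $X$ is integrable and $(\mathcal F_t)$ is an increasing sequence of $\sigma$-fields, then $E[X\mid\mathcal F_t]\to E[X\mid\sigma(\bigcup_t\mathcal F_t)]$ almost surely and in $L^1$. Applying it to the indicators of the states gives

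$$P^t\to P^\infty\ \text{ a.s.},\qquad E\|P^{t+1}-P^t\|\to0, \tag{3.2}$$

where $P^\infty_k=\Pr(\omega=k\mid a^1,a^2,\dots)$. The limit almost surely gives the true state positive weight, because

$$\Pr(\omega=k,\ P^\infty_k=0)=E\big[P^\infty_k\,\mathbf 1\{P^\infty_k=0\}\big]=0\quad\text{for every }k. \tag{3.3}$$

It is therefore enough to show that $P^\infty$ is degenerate.

## 4 Optimal choice behavior: the value of a signal

For a belief $P$ and private values $v$, let

$$w_{as}=\sum_k P_k\,q_{sk}\,(v_a+\Pi_{ak}),\qquad g(P,v)=\sum_s\max_a w_{as}-\max_a\sum_s w_{as}. \tag{4.1}$$

The first term of $g$ is the expected payoff of an agent who chooses optimally after seeing her signal. Since $\sum_s w_{as}=v_a+\Pi_aP$, the second term is the best she can do without it. Thus $g$ is the *value of the signal*. By (4.1), it is nonnegative and jointly continuous.

Define the *indifferent type* $\bar v(P)\in[0,1]^A$ by $\bar v_a(P)=1-\Pi_aP$.

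**Lemma 1.** *Under Assumptions 1 and 2, if $g(P,\bar v(P))=0$ then $P$ is degenerate.*

*Proof.* At $v=\bar v(P)$, the sum $\sum_s w_{as}$ equals $1$ for every $a$. Hence, for every $a$,

$$0=g(P,\bar v(P))=\sum_s\Big(\max_b w_{bs}-w_{as}\Big).$$

The summands are nonnegative, so they all vanish, and $w_{as}$ does not depend on $a$.

Fix $s$, and put $r_s=\sum_kP_kq_{sk}$ and $x_k=P_k(q_{sk}-r_s)$. Then $\sum_kx_k=0$ and $w_{as}=r_s+\Pi_ax$, so admissibility gives $x=0$. Thus every state $k$ with $P_k>0$ has $q_{sk}=r_s$ for all $s$. By Assumption 1, there is only one such state. $\square$

**Lemma 2.** *If the entries of $\Pi$ lie in $(0,1)$, then for every $t$,*

$$\int g(P^t,v)\,dF^t(v)\le E\big[\,\|P^{t+1}-P^t\|\ \big|\ h^t\big].$$

*Proof.* By (3.1) and the optimality of $a^t$, the first term of $g(P^t,v^t)$ equals $E[v^t_{a^t}+\Pi_{a^t\omega}\mid h^t,v^t]$. The second term is at least $v^t_{a^t}+\Pi_{a^t}P^t$, whichever action is taken. On subtracting, the private values cancel:

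$$g(P^t,v^t)\le E\big[\Pi_{a^t\omega}-\Pi_{a^t}P^t\ \big|\ h^t,v^t\big].$$

(Given $v^t$, these expectations are finite sums, so no moment condition is needed.) The action $a^t$ is part of $h^{t+1}$, so $E[\Pi_{a^t\omega}\mid h^{t+1}]=\Pi_{a^t}P^{t+1}$. Taking expectations given $h^t$ therefore yields

$$\int g(P^t,v)\,dF^t(v)\le E\big[\Pi_{a^t}(P^{t+1}-P^t)\ \big|\ h^t\big]\le E\big[\,\|P^{t+1}-P^t\|\ \big|\ h^t\big].\qquad\square$$

## 5 Convergence

**Theorem 1.** *Under Assumptions 1–3, $P^t_\omega\to1$ almost surely. That is, public beliefs converge to the true state.*

*Proof.* By Fatou's lemma, Lemma 2 and (3.2),

$$E\int g(P^\infty,v)\,dF(v)\le\liminf_{t\to\infty}E\int g(P^t,v)\,dF(v)=0.$$

So, almost surely, the continuous nonnegative function $g(P^\infty,\cdot)$ has integral zero, and hence vanishes on the support of $F$. That support contains $\bar v(P^\infty)$. By Lemma 1, $P^\infty$ is degenerate, and by (3.3) it is concentrated on the true state. $\square$

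## 6 Extensions

We now drop Assumption 3 and let the distribution of private values depend on the agent. Neither lemma is affected.

### 6.1 Private values: agent-specific distributions

Learning still occurs as long as types close to the indifferent type do not become rare too quickly.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and*

$$\sum_t F^t(B)^2=\infty\quad\text{for every open ball }B\text{ with center in }[0,1]^A. \tag{6.1}$$

*Then $P^t_\omega\to1$ almost surely.*

*Proof.* See Appendix.

Condition (6.1) holds under Assumption 3. More generally, it holds if some subsequence of $(F^t)$ converges weakly to a distribution $F$ whose support contains $[0,1]^A$, since then $\limsup_tF^t(B)\ge F(B)>0$.

### 6.2 Private values: full support is not enough

Let $A=K=S=2$, and let $\Pi$ and $(q_{sk})$ both have diagonal entries $\frac23$ and off-diagonal entries $\frac13$. Let $U$ be uniform on $[0,1]^2$, and let $N$ be uniform on the union of $[2,3]\times[0,1]$ and $[0,1]\times[2,3]$. Set

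$$F^t=\varepsilon_tU+(1-\varepsilon_t)N,\qquad 0<\varepsilon_t\le\tfrac12.$$

Every $F^t$ has a density and has support containing $[0,1]^2$. All of GPR's conditions on signals and common values hold.

**Proposition 1.** *In this example, public beliefs converge to the true state with probability one if $\sum_t\varepsilon_t^2=\infty$, and with probability zero otherwise.*

*Proof.* See Appendix.

Thus a support condition on each $F^t$ separately does not guarantee learning. Within this family, (6.1) is necessary as well as sufficient.

## 7 Conclusion

Each assumption of Theorem 1 has a single role in the proof. Informative signals and admissible common values make the signal valuable to the indifferent type at every non-degenerate belief. The support condition ensures that agents close to that type keep arriving. Additive separability ensures that what they gain from their signals shows up as movement in the public belief. Since the public belief converges, it can only settle at certainty.

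## A Appendix

*Proof of Theorem 2.* Put $G_t=\int g(P^t,v)\,dF^t(v)$. Lemma 2, the Cauchy–Schwarz inequality and the orthogonality of martingale increments give

$$E\sum_tG_t^2\le K\sum_k\sum_tE\big(P_k^{t+1}-P_k^t\big)^2\le K\sum_kE\big(P^\infty_k\big)^2\le K.$$

So, almost surely, $\sum_tG_t^2<\infty$ and $P^t\to P^\infty$. Fix such a path, and suppose that $P^\infty$ is not degenerate. By Lemma 1 and the continuity of $g$, there are $c>0$ and an open ball $B$ centered at $\bar v(P^\infty)$ such that $g(P^t,v)\ge c$ for all $v\in B$ and all large $t$. Then $G_t\ge c\,F^t(B)$ for all large $t$, contradicting (6.1). Hence $P^\infty$ is almost surely degenerate, and (3.3) completes the proof. $\square$

*Proof of Proposition 1.* Since $F^t(B)\ge\varepsilon_tU(B)$, the first claim follows from Theorem 2.

Suppose now that $\sum_t\varepsilon_t^2<\infty$, and write $T_{ka}=\Pr(a^t=a\mid h^t,\omega=k)$. A type drawn from $N$ has $|v_1-v_2|\ge1$, so she takes the action with the higher private value whatever her belief. Each action is the preferred one for half of these types. Hence $|T_{ka}-\frac12|\le\varepsilon_t/2$, which gives $T_{ka}\ge\frac14$ and $|T_{1a}-T_{2a}|\le\varepsilon_t$.

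Let $L^t=P_1^t/P_2^t$. By Bayes' rule,

$$E[L^{t+1}\mid h^t,\omega=1]=L^t\sum_a\frac{T_{1a}^2}{T_{2a}}=L^t\Big(1+\sum_a\frac{(T_{1a}-T_{2a})^2}{T_{2a}}\Big)\le L^t(1+8\varepsilon_t^2).$$

Therefore $E[L^t\mid\omega=1]$ is bounded in $t$. By Fatou's lemma, $\liminf_tL^t<\infty$ almost surely in state 1, so in that state $P_1^t\to1$ has probability zero. The same argument applies to state 2. $\square$
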